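# On the convergence of HMC at the Higgs transition

Claude

*Autonomous unpublished manuscript*

We show that no choice of integrator lets HMC step through the Coleman–Weinberg transition of a weakly coupled lattice gauge–Higgs theory. The result holds in two to four dimensions, for quartic coupling proportional to $g^4$, for a class of models that includes the $U(1)$, $SU(2)$ and $SU(2)\times U(1)$ Higgs models, and for every metric with the standard volume element. At phase coexistence on a large periodic lattice of side $L=2^j$, convergence takes at least $\exp\big(2\sigma(1-\eta)L^{d-1}\big)$ steps. Here $\sigma$ is the one-loop interface tension, and $\eta\to0$ as $g\to0$. This holds for every volume-preserving integrator, step size, trajectory length and mixing angle, with or without Radial Metropolis steps. Lazy HMC with one small leapfrog step converges from a start of bounded density in $\exp\big(O(L^{d-1})\big)$ steps, so the power of $L$ is exact.

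## 1. Introduction

Kennedy and Yu [1] apply Harris' theorem to HMC [2] on Riemannian manifolds, adding a Radial Metropolis step to handle non-compact variables such as Higgs fields (related work includes [3–5]). Their Doeblin constant is exponentially small in the lattice volume. It comes from a single leapfrog step, and they explain this by noting that a crude integrator can jump over a barrier that stops an accurate one. They conclude that accuracy is a handicap at a first-order transition. This raises two questions. How fast does HMC really converge at such a transition, and can some integrator, however crude or ingenious, step through it?

We answer both for the fluctuation-induced transition of gauge–Higgs theory [6, 7], at small gauge coupling $g$ and quartic coupling $Kg^4$. A local algorithm on a periodic lattice is expected to need about $\exp(2\sigma L^{d-1})$ steps, because it must create two interfaces of tension $\sigma$ [8, 9]. That argument does not apply to HMC, which moves all the fields at once and by arbitrarily large amounts. We prove that the estimate is nevertheless a lower bound for every volume-preserving integrator, with $\sigma$ given by its one-loop value to leading order in $g$. The obstruction is the latent heat: the two phases occupy exponentially different volumes of phase space. We also prove an upper bound with the same power of $L$, but not the same constant.

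The closest earlier results are of three kinds. Mangoubi, Pillai and Smith [10] bound the conductance of HMC with exact dynamics, by a quantity that grows with the trajectory length. Lee, Shen and Tian [11] give polynomial lower bounds for leapfrog HMC on Gaussian targets. Borgs, Chayes and Tetali [12] prove mixing times $\exp\Theta(L^{d-1})$ for Swendsen–Wang dynamics at the transition of the Potts model with many states. That slow exploration of the energy can limit HMC is a known heuristic [13, 14].

Our equilibrium estimates use the chessboard method [15, 16], which van Enter and Shlosman [17] applied to gauge theories with strongly nonlinear actions. Combining it with a Gaussian free energy is an idea of Biskup, Chayes and Kivelson [18]. Our treatment of gauge fields in small boxes follows Chatterjee [19].

In section 2 we give two conditions under which HMC converges slowly for every integrator, on any Riemannian manifold. Section 3 defines the models and states the main theorem. Section 4 establishes a one-loop estimate, from which the two conditions are derived in sections 5 and 6. Section 7 contains the upper bound.

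## 2. A bottleneck theorem

Let $\mathcal M$ be a Riemannian manifold with target distribution $\mu\propto e^{-V}\mathrm{Vol}$. Let $H=V+T$ be the Hamiltonian, and let $\mu^*$ be the distribution on $T^*\mathcal M$ with density proportional to $e^{-H}$ with respect to Liouville measure. Under $\mu^*$ the variable $2T$ has the $\chi^2$ distribution with $\dim\mathcal M$ degrees of freedom. We write $\mu_t$ for the distribution of the position after $t$ steps, and $\|\mu_t-\mu\|=\sup_A|\mu_t(A)-\mu(A)|$.

**Definition 2.1.** A *Molecular Dynamics (MD) step with $N$ candidates* is a Markov step that preserves $\mu^*$ and moves $x$ to one of $x,\Phi_1(x),\dots,\Phi_N(x)$. The $\Phi_j$ are any measurable bijections of $T^*\mathcal M$ that preserve Liouville measure.

A reversible volume-preserving integrator followed by a Metropolis test is an MD step with $N\le2$, whatever its step size and trajectory length. The maps need not be symplectic, local or continuous, and they need not approximate any Hamiltonian flow.

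**Lemma 2.1.** If $x\sim\mu^*$ and $x\to x'$ is an MD step with $N$ candidates, then $\Pr\big(H(x')-H(x)\ge E\big)\le Ne^{-E}$ for all $E>0$.

*Proof.* On this event $x'$ lies in one of the sets $\{y: H(y)\ge H(\Phi_j^{-1}y)+E\}$. On the $j$th set $e^{-H}\le e^{-E}e^{-H\circ\Phi_j^{-1}}$, so by volume preservation it has $\mu^*$-measure at most $e^{-E}$. Finally, $x'\sim\mu^*$. □

This is a form of Creutz's identity $\langle e^{-\delta H}\rangle=1$ [20].

**Theorem 2.1.** Suppose that disjoint sets $\Omega_0,\Omega_1\subset\mathcal M$ satisfy

LHC: *Latent Heat Condition*. For some $0<E\le\dim\mathcal M$,
$$\inf_{\Omega_0}V-\sup_{\Omega_1}V\ge3E; \tag{1}$$

IC: *Interface Condition*. For some $\epsilon\ge0$,
$$\tfrac13\le\mu(\Omega_1)\le\tfrac12,\qquad \mu(\Omega_0\cup\Omega_1)\ge1-\epsilon. \tag{2}$$

Consider any sequence of steps preserving $\mu^*$, each of which either is an MD step with at most $N$ candidates or never moves the position from $\Omega_1$ to $\Omega_0$. Start from $\mu^*$ conditioned on $\Omega_1$. Then
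$$\|\mu_t-\mu\|\ge\tfrac12-3t\left(\epsilon+2e^{-E^2/(4\dim\mathcal M)}+Ne^{-E}\right).$$
The same holds if the sequence of steps is chosen at random, independently of the state.

*Proof.* Consider first the chain started from $\mu^*$. A step $x\to x'$ that leaves $\Omega_1$ either ends outside $\Omega_0\cup\Omega_1$, which has probability at most $\epsilon$, or is an MD step ending in $\Omega_0$. In the second case (1) forces one of
$$T(x)\ge\tfrac12\dim\mathcal M+E,\qquad T(x')\le\tfrac12\dim\mathcal M-E,\qquad H(x')-H(x)\ge E.$$
The first two each have probability at most $e^{-E^2/(4\dim\mathcal M)}$, by the Chernoff bound for $\chi^2$. The third is bounded by Lemma 2.1.

Conditioning the start on $\Omega_1$ multiplies probabilities by at most 3. A union bound over the $t$ steps bounds $1-\mu_t(\Omega_1)$, and $\mu(\Omega_1)\le\frac12$. □

## 3. The gauge–Higgs model

### The Action

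Let $2\le d\le4$ and take the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, with $L$ a power of 2. Let $G$ be a compact connected Lie group of dimension $n$, with an invariant inner product on its Lie algebra, acting orthogonally on $\mathbb R^k$.

For a unit vector $\hat e\in\mathbb R^k$, let $m_1^2,\dots,m_n^2$ be the eigenvalues of the quadratic form $X\mapsto|X\hat e|^2$ on the Lie algebra. We assume that they are independent of $\hat e$ and not all zero. This holds whenever $G$ is transitive on the unit sphere. Examples are $U(1)$ with a charged scalar, any special unitary group with a fundamental scalar, and $SU(2)\times U(1)$ with a doublet.

The fields are $U_e\in G$ on positively oriented links $e=(x,y)$ and $\phi_x\in\mathbb R^k$ on sites. They form the manifold $\mathcal M$, with reference measure $dU\,d\phi$ (normalized Haar measure times Lebesgue measure). Put
$$s_x\equiv g|\phi_x|,\qquad \varrho_e\equiv|\phi_x-U_e\phi_y|,\qquad\text{so that}\quad |s_x-s_y|\le g\varrho_e. \tag{3}$$
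The potential $V$ is the action
$$S=S_W+S_h+\sum_xu_\nu(s_x),\qquad S_W=\frac1{g^2}\sum_\square\mathcal L(U_\square),\qquad S_h=\sum_e\varrho_e^2,\qquad u_\nu(s)=Ks^4-\nu s^2.$$
The plaquette function $\mathcal L\ge0$ is a smooth class function that vanishes only at the identity, with $\mathcal L(U^{-1})=\mathcal L(U)$ and $\mathcal L(e^X)=|X|^2+O(|X|^3)$. Wilson's action is of this form. The bare quartic coupling is $Kg^4$, with $K>0$ arbitrary, and the bare squared mass is $-\nu g^2$. Expectations under $\mu\propto e^{-S}dU\,d\phi$ are written $\mathbb E$.

### The Effective Potential

Let $\omega(p)=\sum_{i=1}^d4\sin^2(p_i/2)$, and from now on let $\langle\cdot\rangle$ be the average over $p\in[0,\pi]^d$. Define $b\equiv n(d-1)/2$ and
$$w(s)\equiv\frac{d-1}2\sum_j\Big\langle\log\Big(1+\frac{m_j^2s^2}{\omega}\Big)\Big\rangle,\qquad v(s)\equiv\frac{d-1}2\sum_j\Big\langle\frac{m_j^2s^2}{\omega+m_j^2s^2}\Big\rangle .$$
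Both are Lipschitz, since $\langle\omega^{-1/2}\rangle<\infty$. The one-loop effective potential is $W_\nu\equiv u_\nu+w$.

**Lemma 3.1.** There are $\nu_c,s_*>0$ such that $W\equiv W_{\nu_c}$ is non-negative on $[0,\infty)$ and vanishes exactly at $0$ and $s_*$.

*Proof.* Let $y(t)=Kt^2+w(\sqrt t)$. Then $y''$ increases strictly from $-\infty$ to $2K$, because $\langle\omega^{-2}\rangle=\infty$ for $d\le4$. The function $ty'-y$ tends to $0$ as $t\to0$ and has derivative $ty''$, so it changes sign exactly once, from negative to positive. Hence $y(t)/t$ has a unique minimum. Call its location $s_*^2$ and its value $\nu_c$. □

The one-loop latent heat per site and interface tension are
$$\Delta\equiv w(s_*)=-u_{\nu_c}(s_*)>0,\qquad \sigma\equiv\frac2g\int_0^{s_*}\sqrt{W(s)}\,ds .$$

### The Lower Bound

**Definition 3.1.** Give $\mathcal M$ any Riemannian metric whose volume element is a constant multiple of $dU\,d\phi$. A Markov step that preserves $\mu^*$ is *admissible* if

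- (A) it leaves every $U_e$ unchanged, or
- (B) it leaves every $|\phi_x|$ unchanged, or
- (C) it is an MD step with at most $\exp(L^{d-1/2})$ candidates.

Any constant mass matrix in a left-invariant frame gives such a metric. Class (A) contains momentum refreshment with any mixing angle and every Radial Metropolis update of the scalar field [1, 5]. It even contains an exact heatbath for the whole scalar field, and class (B) contains one for the whole gauge field.

**Theorem 3.1.** Fix a model as above, $K>0$ and $\eta\in(0,1)$. There is $g_0>0$ with the following property. For every $g<g_0$ and every sufficiently large $L=2^j$, there are a value $\nu=\nu_L$ with $|\nu_L-\nu_c|\le\eta$ and a set $\Omega_1$ with $\mu(\Omega_1)\ge\frac13$, such that every sequence of admissible steps started from $\mu^*$ conditioned on $\Omega_1$ satisfies
$$\|\mu_t-\mu\|\ge\tfrac25\qquad\text{for all }\ t\le\exp\left(2\sigma(1-\eta)L^{d-1}\right).$$

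The value $\nu_L$ is one at which the two phases have equal weight. The next three sections prove the theorem by verifying (1) and (2).

## 4. The one-loop estimate

Fix $0<\eta<\frac17$; we shall prove Theorem 3.1 with $7\eta$ in place of $\eta$. Let $\ell$ be the power of 2 with $\log^2(1/g)\le\ell<2\log^2(1/g)$. Assume $L\ge2\ell$ and $|\nu-\nu_c|\le1$.

In sections 4–6, positive constants $c,C$ do not depend on $g$, $L$ or $\nu$, and $o(1)$ tends to zero as $g\to0$ uniformly in $L$ and $\nu$. Thus $\log(1/g)=o(\ell)$ and $g\ell^C=o(1)$.

Put $z\equiv(1-\eta)g\sigma$, which is independent of $g$. Since $z<(2-\eta)\int_0^{s_*}\sqrt W$, we can fix $\delta\in(0,s_*/2)$ and a smooth non-decreasing function $f$ with
$$f=0\ \text{on }[0,\delta],\qquad f=1\ \text{on }[s_*-\delta,\infty),\qquad zf'\le(2-\eta)\sqrt W. \tag{4}$$
Its gradient will measure interface area, as in Modica's treatment of phase boundaries [21]. Partition the sites into cubic *boxes* $Q$ of $\ell^d$ sites, and let
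$$D_Q\equiv\sum_{(x,y)\subset Q}\big(f(s_y)-f(s_x)\big)(y-x)\in\mathbb R^d .$$

**Theorem 4.1.** Fix $a,\kappa>0$ and $z'\in\{0,z\}$. Fix a locally Lipschitz function $\psi$ with $|\psi'(s)|\le C(1+s^3)$ and $\psi(s)\le C+\frac12Ks^4$. Let
$$\widetilde W(s)\equiv u_\nu(s)+w\big(s\sqrt{\kappa/a}\big)-\psi(s)-\frac{(z'f'(s))^2}{4\kappa}.$$
Then
$$\begin{aligned}&L^{-d}\log\mathbb E\exp\Big((1-a)S_W+(1-\kappa)S_h+\sum_x\psi(s_x)+\frac{z'}g\sum_Q|D_Q|\Big)\\&\qquad\le-b\log a-\tfrac k2\log\kappa+\min W_\nu-\min\widetilde W+o(1).\end{aligned}$$

*Proof.* Write the expectation as $\widetilde Z/Z$, where $Z=\int e^{-S}dU\,d\phi$. Let $|G|$ be the Riemannian volume of $G$, and put
$$\mathcal F_g\equiv(d-1)\log\frac{g^n}{|G|}+\frac{nd+k-n}2\log\pi-\frac{nd+k-2n}2\langle\log\omega\rangle .$$
We show that
$$L^{-d}\log\widetilde Z\le\mathcal F_g-b\log a-\tfrac k2\log\kappa-\min\widetilde W+o(1), \tag{5}$$
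$$L^{-d}\log Z\ge\mathcal F_g-\min W_\nu-o(1). \tag{6}$$
Below, $\mathrm d$ is the lattice exterior derivative.

*Proof of (5): reduction to one box.* Drop all terms of $aS_W+\kappa S_h$ that do not lie in a single box. They are non-negative, so $\widetilde Z\le Z_Q^{(L/\ell)^d}$, where $Z_Q$ is the corresponding integral over one box with free boundary conditions. The box has $N_0=\ell^d$ sites and $N_1=d\ell^{d-1}(\ell-1)$ links.

Let $\mathcal E$ be the part of $aS_W+\kappa S_h$ inside $Q$. By (3), $(z'/g)|D_Q|\le\frac12\mathcal E+C\ell^d$. The region where $\frac12\mathcal E+\sum_{x\in Q}s_x^2>\ell^{2d}$ therefore contributes at most
$$e^{C\ell^d-\ell^{2d}}\Big(\int_{\mathbb R^k}e^{s^2-u_\nu(s)+\psi(s)}d\phi\Big)^{\ell^d}\le\exp\big(-\ell^{2d}+C\ell^d\log(1/g)\big).$$
This is negligible compared with the bound claimed for $Z_Q$.

In the remaining region use axial gauge: $U_e=1$ on the tree whose paths from the corner $0$ follow the coordinate directions in order. Every other link closes a loop that is filled by at most $d\ell$ plaquettes. Each plaquette is within $Cg\ell^d$ of the identity, and the distance on $G$ is bi-invariant. Hence
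$$U_e=e^{gA_e},\qquad\phi_x=\phi_0+\chi_x,\qquad|A_e|,|\chi_x|\le C\ell^{d+1},$$
where the bound on $\chi$ comes from summing $\varrho_e$ along the tree.

Write $g\phi_0=s\hat e$, so that $s\le\ell^d$. Taylor expansion gives, with total errors $O(g\ell^C)$,
$$\mathcal E\simeq a|\mathrm dA|^2+\kappa|\mathrm d\chi+sA\hat e|^2,\qquad\sum_{x\in Q}(u_\nu-\psi)(s_x)\simeq\ell^d(u_\nu-\psi)(s),\qquad\frac{D_Q}g\simeq f'(s)\,\xi,$$
where $\xi\equiv\sum_{(x,y)\subset Q}\big(\hat e\cdot(\chi_y-\chi_x)\big)(y-x)$. For $s\le\delta/2$ both sides of the last relation vanish. Haar measure on each of the $N_1-N_0+1$ free links is $(1+O(g\ell^C))\,g^n\,dA_e/|G|$. For an upper bound we may now integrate over all $A$ and $\chi$.

*Proof of (5): the Gaussian integral.* The box is a product of paths, so its modes are labelled by $p\in\frac\pi\ell\{0,\dots,\ell-1\}^d$. If $p\ne0$ has $r(p)$ non-zero components, then $\omega(p)$ is an eigenvalue of $\mathrm d^*\mathrm d$ once on functions and $r(p)-1$ times on one-forms. The other $N_0-1$ eigenvalues on one-forms vanish.

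For one real component of $\chi$, with $\chi_0=0$, the matrix-tree theorem gives
$$J(\kappa)\equiv\int e^{-\kappa|\mathrm d\chi|^2}d\chi=(\pi/\kappa)^{(N_0-1)/2}N_0^{1/2}\prod_{p\ne0}\omega(p)^{-1/2}. \tag{7}$$
For one real component of each of $A$ and $\chi$,
$$I(m)\equiv\int e^{-a|\mathrm dA|^2-\kappa|\mathrm d\chi+mA|^2}dA\,d\chi=\pi^{N_1/2}\kappa^{-(N_0-1)/2}\prod_{p\ne0}\big(a\omega(p)+\kappa m^2\big)^{-(r(p)-1)/2}.$$
For $m>0$ this follows on substituting the unrestricted one-form $A+\mathrm d\chi/m$, a change of variables with Jacobian $m^{-(N_0-1)}$. It extends to $m=0$ by continuity.

Diagonalizing the form $X\mapsto|X\hat e|^2$ shows that the full Gaussian integral, without the factor involving $\xi$, is $J(\kappa)^{k-n}\prod_jI(m_js)$. Here a generator with $m_j=0$ contributes $I(0)/J(\kappa)$.

The generators are antisymmetric, so the component $\hat e\cdot\chi$ decouples from $A$. Thus $\xi$ is a centred Gaussian vector with covariance at most $\ell^d/(2\kappa)$ times the identity. By Gaussian concentration, the factor $e^{z'f'(s)|\xi|}$ has mean at most
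$$\exp\Big(\ell^d\,\frac{(z'f'(s))^2}{4\kappa}+C\ell^{d/2}\Big).$$

On taking logarithms, the sums over $p$ may be replaced by integrals, and $r(p)$ by $d$, with error $O(\ell^{d-1}\log\ell)$ uniformly in $s\le\ell^d$. Indeed, the logarithms are monotone in each $p_i$ and of size $O(\log\ell)$, and only $O(\ell^{d-1})$ modes have $r(p)<d$. Replacing $N_1-N_0+1$ by $(d-1)\ell^d$ costs $O(\ell^{d-1}\log(1/g))$. The range of $\phi_0$ has volume at most $C(\ell^d/g)^k$. All these corrections to $\log Z_Q$ are $o(\ell^d)$, and collecting the terms gives (5).

*Proof of (6).* It suffices to prove the bound with $W_\nu(s)$ in place of $\min W_\nu$ for each fixed $s$, since finitely many values of $s$ approximate the minimum uniformly in $\nu$. Fix $\varepsilon\in(0,1)$ and $R>1$. Write $|U_e|$ for the distance from the identity, and put
$$\Theta(U)\equiv\prod_e\mathbf 1\{|U_e|\le\sqrt nRg\}\,e^{-\varepsilon|U_e|^2/g^2},\qquad\mathcal N\equiv\sup_U\int\Theta(U^\gamma)\,d\gamma,$$
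where $\gamma$ runs over gauge transformations with normalized Haar measure. Gauge invariance gives
$$\int e^{-S}\,\Theta\,dU\,d\phi\le\mathcal N Z. \tag{8}$$

To bound $\mathcal N$, drop the factors of $\Theta$ on links between boxes. In one box the integral either vanishes, or we may assume after a gauge transformation that $U_e=e^{gA_e}$ with $|A_e|\le\sqrt nR$. Constant transformations do not change $\Theta$, so we may set $\gamma_0=1$. Where the integrand is non-zero we then have $\gamma_x=e^{g\vartheta_x}$ with $|\vartheta_x|\le CR\ell$, and
$$g^{-2}\sum_e|U_e^\gamma|^2=|A-\mathrm d\vartheta|^2+o(1).$$
The Gaussian integral over $\vartheta$ is largest when $A=0$. So each box contributes at most $(1+o(1))(g^n/|G|)^{N_0-1}J(\varepsilon)^n$, and by (7)
$$L^{-d}\log\mathcal N\le\log\frac{g^n}{|G|}+\frac n2\log\frac\pi\varepsilon-\frac n2\langle\log\omega\rangle+o(1). \tag{9}$$

On the left of (8), restrict to $U_e=e^{gA_e}$ and $\phi_x=s\hat e/g+\chi_x$, with all components of $A$ and $\chi$ in $[-R,R]$. Insert the factor $e^{-\varepsilon^2|\chi|^2}\le1$. Up to $o(1)L^d$, the exponent is minus
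$$L^du_\nu(s)+|\mathrm dA|^2+|\mathrm d\chi+sA\hat e|^2+\varepsilon|A|^2+\varepsilon^2|\chi|^2 .$$
At each momentum of the torus, this quadratic form has determinant
$$(\omega+\varepsilon^2)^{k-n}\prod_j\varepsilon\,(\omega+m_j^2s^2+\varepsilon)^{d-1}(\omega+\varepsilon m_j^2s^2+\varepsilon^2).$$

Šidák's inequality [22] states that a centred Gaussian vector satisfies $\Pr(\text{all }|X_i|\le R)\ge\prod_i\Pr(|X_i|\le R)$. Each variance here is at most $1/(2\varepsilon^2)$. For large $R$, the restriction therefore costs at most a factor $(1-2e^{-\varepsilon^2R^2})^{(nd+k)L^d}$. Hence the logarithm of the left side of (8), per site, is at least
$$d\log\frac{g^n}{|G|}+\frac{nd+k}2\log\pi-\frac n2\log\varepsilon-\Big(\frac k2+b\Big)\langle\log\omega\rangle-W_\nu(s),$$
up to an error that vanishes as $g\to0$, then $R\to\infty$, then $\varepsilon\to0$. Subtracting (9) cancels $\log\varepsilon$ and gives (6). □

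## 5. The Latent Heat Condition (LHC) for the Higgs model

Let $F$ be the function on the continuous torus obtained by interpolating the values $f(s_x)$ multilinearly on each unit cell. The *Higgs fraction* is
$$\alpha\equiv L^{-d}\sum_xf(s_x)=L^{-d}\int F .$$
We show that it determines both the total action and the gauge action, even in configurations that contain interfaces.

**Lemma 5.1.** Given $\varepsilon>0$, let $\mathcal A$ be the event that each of
$$\Big|\frac S{L^d}-\Big(b+\frac k2-\Delta\alpha\Big)\Big|,\qquad\Big|\frac{S_W}{L^d}-\big(b-v(s_*)\alpha\big)\Big|,\qquad\Big|\frac1{L^d}\sum_xs_x^2-s_*^2\alpha\Big|,\qquad\frac1{L^d}\int F(1-F)$$
is at most $\varepsilon$. If $\zeta>0$ and $g$ are small enough, then $\mu(\mathcal A)\ge1-Ce^{-cL^d}$ for $|\nu-\nu_c|\le\zeta$.

*Proof.* We apply Theorem 4.1 three times with $z'=0$.

First take $a=\kappa=1-\theta$ and $\psi=0$. For small $\theta$ of either sign,
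$$L^{-d}\log\mathbb E\,e^{\theta(S_W+S_h)}\le\big(b+\tfrac k2\big)\theta+C\theta^2+o(1).$$

Next take $a=1-\theta$, $\kappa=1$ and $\psi=\theta v$. The first two derivatives of $y\mapsto\log(1+e^y)$ are bounded, so $|w(s/\sqrt{1-\theta})-w(s)-\theta v(s)|\le C\theta^2$ uniformly in $s$. Hence
$$L^{-d}\log\mathbb E\,e^{\theta(S_W+\sum_xv(s_x))}\le b\theta+C\theta^2+o(1).$$

Finally take $a=\kappa=1$ and $\psi=\frac12W$. Since $\min W_\nu\le0$ and $s^2\le C+\frac12W(s)$,
$$L^{-d}\log\mathbb E\,e^{\frac12\sum_xW(s_x)}\le C\zeta+o(1).$$

Now fix $\varepsilon'>0$. For small $\zeta$ and $g$, Markov's inequality shows that outside an event of probability $Ce^{-cL^d}$ each of
$$\big|S_W+S_h-(b+\tfrac k2)L^d\big|,\qquad\Big|S_W+\sum_xv(s_x)-bL^d\Big|,\qquad\sum_xW(s_x) \tag{10}$$
is at most $\varepsilon'L^d$.

The four functions $u_{\nu_c}+\Delta f$, $\ v-v(s_*)f$, $\ s^2-s_*^2f$ and $f(1-f)$ are continuous, vanish at $0$ and $s_*$, and grow at most quartically. By Lemma 3.1, each is bounded in absolute value by $\frac14\varepsilon+C_\varepsilon W$. Also $|u_\nu-u_{\nu_c}|\le\zeta(C+W)$, and by (3)
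$$\int F(1-F)\le\sum_xf(s_x)\big(1-f(s_x)\big)+Cg(S_h+L^d).$$
So the bounds on (10) imply $\mathcal A$ once $\varepsilon'$, $\zeta$ and $g$ are small. □

Fix $\varepsilon<\frac12\eta\min\big(1,\Delta,v(s_*),s_*^2\big)$, and define
$$\Omega_0\equiv\mathcal A\cap\{\alpha<\tfrac12-\eta\},\qquad\Omega_1\equiv\mathcal A\cap\{\alpha>\tfrac12+\eta\}.$$

**Corollary 5.1.** These sets satisfy the LHC with $E=\min(1,\eta\Delta/3)L^d$. No step of class (A) or (B) moves from $\Omega_1$ to $\Omega_0$.

*Proof.* Values of $S$ on $\Omega_0$ exceed those on $\Omega_1$ by at least $(2\eta\Delta-2\varepsilon)L^d\ge\eta\Delta L^d$. In the same way, $S_W$ has disjoint ranges on the two sets, and it is unchanged by steps of class (A). Steps of class (B) do not change $\alpha$. □

**Lemma 5.2.** For every small $\zeta>0$, if $g$ is small enough there is $\nu_L\in[\nu_c-\zeta,\nu_c+\zeta]$ at which $\mu(\alpha>\frac12)=\frac12$.

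*Proof.* At $\nu=\nu_c\mp\zeta$, apply Theorem 4.1 with $a=\kappa=1$, $z'=0$ and $\psi=\pm\zeta s^2$, so that $\widetilde W=W$.

At the lower endpoint $\min W_\nu=0$. Hence $\sum_xs_x^2\le\frac14s_*^2L^d$ with probability $1-o(1)$, and on $\mathcal A$ this implies $\alpha<\frac12$.

At the upper endpoint $\min W_\nu\le-\zeta s_*^2$. Hence $\sum_xs_x^2\ge\frac34s_*^2L^d$ with probability $1-o(1)$, and on $\mathcal A$ this implies $\alpha>\frac12$.

Since $\mu(\alpha>\frac12)$ is continuous in $\nu$, the lemma follows. □

## 6. The Interface Condition (IC) for the Higgs model

The error in Theorem 4.1 is proportional to the volume, whereas (2) concerns a surface effect. We localize the error by reflection positivity.

### The Chessboard Estimate

Tile the continuous torus by closed cubes $B$ of side $\ell$, called *blocks*. Each block contains one box $Q$ with the same lowest corner.

A reflection in a lattice hyperplane preserves $S$. The two halves of the torus are conditionally independent given the fields in the two fixed hyperplanes. Thus $\mu$ is reflection positive, and the chessboard estimate applies ([15]; see also [23, Theorem 2.4]). We use it in the following form.

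Let $X\ge0$ be a function of the fields in a block, invariant under the reflections of that block, and let $X_B$ be its translates. Then for every set $\mathcal S$ of blocks,
$$\mathbb E\prod_{B\in\mathcal S}X_B\le\Big(\mathbb E\prod_{\text{all }B}X_B\Big)^{|\mathcal S|(\ell/L)^d}. \tag{11}$$

Call a block *active* if $F$ is not constant on it, and put
$$Y_B\equiv\Big|\int_B\nabla F\Big|+\frac1\ell\int_B|\nabla F|,\qquad X_B\equiv\mathbf 1\{B\text{ active}\}\,e^{zY_B/g}.$$

**Lemma 6.1.** If $|\nu-\nu_c|$ and $g$ are small enough, then $\mathbb E\prod_{B\in\mathcal S}X_B\le e^{-c\ell^d|\mathcal S|}$ for every set $\mathcal S$ of blocks.

*Proof.* By (11) it suffices to take all the blocks. Let $\iota(s)$ be the distance from $s$ to $[\delta,s_*-\delta]$. At a site of an active block, $\iota(s_x)$ is at most the oscillation of $s$ on that block, and hence at most $g\sum_{e\subset B}\varrho_e$. If every block is active, then
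$$\sum_x\iota(s_x)\le Cg\ell^d(S_h+L^d).$$

The integral of $\partial_iF$ over a unit cell is the mean of the differences of $f(s)$ along the cell's links in direction $i$. So $\int_B\nabla F-D_Q$ involves only the $O(\ell^{d-1})$ links of $B$ that touch its boundary, each contributing at most $Cg\varrho_e$. On these links use $\varrho_e\le\ell^{1/2}+\ell^{-1/2}\varrho_e^2$. In the second term of $Y_B$ use $\varrho_e\le1+\varrho_e^2$. This gives
$$\frac zg\sum_BY_B\le\frac zg\sum_Q|D_Q|+C\ell^{-1/2}(S_h+L^d).$$

Hence, for any fixed $\kappa<1$ and small $g$,
$$\prod_BX_B\le\exp\Big((1-\kappa)S_h-\sum_x\iota(s_x)+\frac zg\sum_Q|D_Q|+o(1)L^d\Big).$$
Apply Theorem 4.1 with $a=1$, $\psi=-\iota$ and $z'=z$. At $\kappa=1$ and $\nu=\nu_c$, (4) gives
$$\widetilde W\ge\big(1-(1-\tfrac12\eta)^2\big)W+\iota .$$
The right side has a positive minimum, because $W$ and $\iota$ have no common zero. The minimum of $\widetilde W$ is continuous in $(\kappa,\nu)$, and $\min W_\nu\le0$. For $\kappa$ close to 1 and $\nu$ close to $\nu_c$ we therefore obtain $\mathbb E\prod_BX_B\le e^{-cL^d}$. □

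### The Isoperimetric Inequality

Hadwiger's inequality [24, 25] states that a set occupying a fraction $\beta$ of the cubic torus of side $L$ has perimeter at least $8\beta(1-\beta)L^{d-1}$. It also follows from the more familiar bound $4\beta(1-\beta)$ in the unit cube, by symmetrizing in each coordinate. Applying the co-area formula about a median gives
$$\min_{y\in\mathbb R}\int|\Psi-y|\le\frac L4\int|\nabla\Psi| \tag{12}$$
for smooth functions $\Psi$ on the torus.

Small droplets occur with positive density, so their area must be discounted. A *cluster* $\Gamma$ is a connected component of the union of the active blocks, and $|\Gamma|$ is its number of blocks. Put
$$Y(\Gamma)\equiv\sum_{B\subset\Gamma}Y_B,\qquad\lambda_\Gamma\equiv\min\big(1,4\ell^2|\Gamma|/L\big),\qquad Y\equiv\sum_\Gamma\lambda_\Gamma Y(\Gamma).$$

**Lemma 6.2.** If $L\ge C\ell^4$, then $\min_y\int|F-y|\le\frac14LY$.

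*Proof.* Call $\Gamma$ small if $\lambda_\Gamma<1$, and large otherwise. A small cluster lies in a cube of side $\ell|\Gamma|<L/4$. The vector field $\mathbf 1_\Gamma\nabla F$ equals $\nabla F$ near $\Gamma$ and vanishes off $\Gamma$, so it is curl-free. Since $d\ge2$, it is the gradient of a Lipschitz function $F_\Gamma$ supported in that cube. Integrating along one coordinate,
$$\int|F_\Gamma|\le\ell|\Gamma|\int_\Gamma|\nabla F|\le\ell^2|\Gamma|\,Y(\Gamma)=\tfrac14L\lambda_\Gamma Y(\Gamma). \tag{13}$$

The gradient of $\bar F\equiv F-\sum_{\Gamma\text{ small}}F_\Gamma$ is $\nabla F$ on the large clusters and zero elsewhere. Let $\Psi$ be the convolution of $\bar F$ with a standard mollifier of radius $\sqrt L$. Then
$$\int|\bar F-\Psi|\le\sqrt L\int|\nabla\bar F|.$$
Translating the mollifier within a block changes it by at most $C\ell/\sqrt L$ in $L^1$, so
$$\int|\nabla\Psi|\le\sum_B\Big|\int_B\nabla\bar F\Big|+\frac{C\ell}{\sqrt L}\int|\nabla\bar F| .$$
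For $L\ge C\ell^4$, these two bounds and (12) give
$$\min_y\int|\bar F-y|\le\frac L4\sum_{\Gamma\text{ large}}Y(\Gamma).$$
Adding (13) for each small cluster proves the lemma. □

### The Slow Convergence Proof

**Theorem 6.1.** If $|\nu-\nu_c|$ and $g$ are small enough and $L\ge C\ell^4$, then
$$\mu\big(\mathcal A\cap\{|\alpha-\tfrac12|\le\eta\}\big)\le\exp\big(-2\sigma(1-6\eta)L^{d-1}\big).$$

*Proof.* For $y\in[0,1]$,
$$|F-y|\ge(F-y)(2F-1)=(1-y)F+y(1-F)-2F(1-F).$$
On the event in question, the integral of the right side is at least $(\frac12-\eta-2\varepsilon)L^d\ge(\frac12-2\eta)L^d$. The minimum in Lemma 6.2 is attained in $[0,1]$, so $Y\ge(2-8\eta)L^{d-1}$ there.

By convexity, $e^{\lambda x}\le1+\lambda e^x$ for $\lambda\in[0,1]$. Hence
$$e^{zY/g}\le\prod_{\text{clusters }\Gamma}\Big(1+\lambda_\Gamma\prod_{B\subset\Gamma}X_B\Big).$$
Expand the product, enlarge the sum to all families of disjoint connected sets of blocks, and apply Lemma 6.1 to each term. There are at most $(L/\ell)^dC^j$ connected sets of $j$ blocks, so for small $g$
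$$\mathbb E\,e^{zY/g}\le\exp\Big(\Big(\frac L\ell\Big)^d\sum_{j\ge1}C^j\,\frac{4\ell^2j}L\,e^{-c\ell^dj}\Big)\le\exp(L^{d-1}).$$

Since $z/g=(1-\eta)\sigma$, Markov's inequality bounds the probability by $\exp\big(L^{d-1}-2\sigma(1-5\eta)L^{d-1}\big)$. For small $g$ we have $2\sigma\eta\ge1$, which gives the claim. □

*Proof of Theorem 3.1.* Choose $\zeta\le\eta$, and then $g$, small enough for Lemmas 5.1 and 5.2 and Theorem 6.1. Take $\nu=\nu_L$. For large $L$ the IC holds with
$$\epsilon=\exp\big(-2\sigma(1-6\eta)L^{d-1}\big)+Ce^{-cL^d}.$$
By Corollary 5.1 the LHC holds with $E$ proportional to $L^d$, and every admissible step is covered by Theorem 2.1.

Since $\dim\mathcal M=(nd+k)L^d$ and $N\le\exp(L^{d-1/2})$, the other two error terms in that theorem are $O(e^{-cL^d})$. For $t\le\exp\big(2\sigma(1-7\eta)L^{d-1}\big)$, its lower bound therefore tends to $\frac12$ as $L\to\infty$. □

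## 7. Single leapfrog steps and the upper bound

We now show that the algorithm analysed in [1] already attains the power $L^{d-1}$ if its step size is small. Give the Lie group $\mathcal M$ its bi-invariant product metric. Let $\mathcal P$ be the HMC kernel on $\mathcal M$ with full momentum refreshment and one leapfrog step of size $h=L^{-3d}$.

**Theorem 7.1.** Fix any $g,K>0$ and a bounded range of $\nu$. There is a constant $C$ such that, for all large $L=2^j$ and every initial distribution $\mu_0\le3\mu$, the lazy kernel $\frac12(1+\mathcal P)$ satisfies
$$\|\mu_t-\mu\|\le\tfrac1{10}\qquad\text{for all }\ t\ge\exp(CL^{d-1}).$$

*Proof.* Constants may now depend on $g$.

*Typical fields.* We have $\mathbb E\exp\big(\frac12K\sum_xs_x^4\big)\le e^{CL^d}$: drop $S_W+S_h$ in the numerator and restrict to $|\phi_x|\le1$ in the denominator. The estimate (11) with unit blocks then gives
$$\mathbb E\exp\Big(c\sum_{x\in A}|\phi_x|^4\Big)\le e^{C|A|}$$
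for every set $A$ of sites.

Let $\mathcal K$ be the set where all $|\phi_x|\le R\equiv C(\log L)^{1/4}$. Let $\mathcal T\subset\mathcal K$ be the subset where also $\sum_{x:\,x_1=i}|\phi_x|^2\le CL^{d-1}$ for every $i$. For large enough constants, $\mu(\mathcal T)\ge1-1/L$.

*Paths.* We use the sweeping argument familiar from Glauber dynamics [26]. Attach each link to its starting site, and order the sites lexicographically. Given $q,q'\in\mathcal T$, exchange their fields on the first $j$ sites to obtain $q_j,q_j'\in\mathcal K$.

This exchange preserves the product reference measure. It changes $S(q)+S(q')$ by at most $CL^{d-1}$, since the affected terms lie in a bounded number of the hyperplanes $x_1=i$.

On $\mathcal K$, the terms of $S$ involving one site are $O(R^4)$. The conditional law of that site's fields is therefore within a factor $L^C$ of the uniform law on $G^d\times\{|\phi|\le R\}$, which has Poincaré constant $O(R^2)$.

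For smooth $\Psi$, write $\Psi(q')-\Psi(q)=\sum_j\big(\Psi(q_{j+1})-\Psi(q_j)\big)$ and apply the Cauchy–Schwarz inequality. In the $j$th term change variables to $(q_j,q'_j)$ and use the one-site Poincaré inequality. This gives
$$\iint_{\mathcal T\times\mathcal T}\big(\Psi(q)-\Psi(q')\big)^2d\mu\,d\mu\le e^{CL^{d-1}}\int_{\mathcal K}|\nabla\Psi|^2d\mu. \tag{14}$$

*Comparison with HMC.* Put $m=\dim\mathcal M$. Let $\mathcal G$ be the kernel $q\mapsto q\,e^\xi$ whose density with respect to the reference measure is proportional to
$$e^{-|\xi|^2/2h^2}\,\tau\big(|\xi|/(h\sqrt m)\big)^2 .$$
Here $0\le\tau\le1$ is smooth, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$.

The leapfrog proposal is $q\,e^\xi$, with $\xi$ Gaussian of mean $-\frac12h^2\nabla S(q)$ and covariance $h^2$. Within unit distance of $\mathcal K$ we have $|\nabla S|\le L^d$. For $q\in\mathcal K$ and $|\xi|\le3h\sqrt m$, both $\delta H$ and the effect of the mean on the log-density are therefore $O(hL^{2d})$. On this range the Jacobian of the exponential map is $1+O(h^2m)$. The centred Gaussian gives mass at least $\frac34$ to $|\xi|\le2h\sqrt m$. Hence, for large $L$,
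$$\mathcal P(q,\cdot)\ge\tfrac14\mathcal G(q,\cdot)\qquad(q\in\mathcal K).$$

The Fisher information of $\mathcal G(q,\cdot)$ with respect to $q$ has trace $O(m/h^2)$. For bounded measurable $\rho$, the Cauchy–Schwarz inequality thus gives
$$|\rho-\mathcal G\rho|^2(q)+|\nabla\mathcal G\rho|^2(q)\le L^C\int\big(\rho(q')-\rho(q)\big)^2\mathcal G(q,dq').$$
Let $\mathcal D(\rho)=\int\rho\,(1-\mathcal P)\rho\,d\mu$ be the Dirichlet form. Applying (14) to $\Psi=\mathcal G\rho$, we find for $0\le\rho\le3$ that
$$\mathrm{Var}_\mu\,\rho\le e^{CL^{d-1}}\mathcal D(\rho)+9/L. \tag{15}$$

*Iteration.* The lazy kernel is self-adjoint on $L^2(\mu)$, with spectrum in $[0,1]$. The densities $\rho_t=d\mu_t/d\mu$ therefore lie in $[0,3]$ and satisfy
$$\|\rho_t\|_2^2-\|\rho_{t+1}\|_2^2\ge\tfrac12\mathcal D(\rho_t).$$
So $\sum_t\mathcal D(\rho_t)\le18$, and the variances decrease. Averaging (15) over the first $t$ steps gives
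$$4\|\mu_t-\mu\|^2\le\mathrm{Var}_\mu\,\rho_t\le18e^{CL^{d-1}}/t+9/L,$$
which proves the theorem. □

**Corollary 7.1.** In the setting of Theorem 3.1, let $t_L$ be the least number of steps in which some admissible algorithm brings every initial distribution with density at most 3 to within $\frac1{10}$ of $\mu$. Then
$$2\sigma(1-\eta)L^{d-1}\le\log t_L\le C(g)\,L^{d-1}.$$

We have not shown that the constant $2\sigma$ is attained. Theorem 3.1 also does not cover metrics with a field-dependent volume element, field transformations with a non-trivial Jacobian, or multicanonical methods [9]. It does restrict any Metropolis step that is meant to beat the bound. Such a step must move the gauge field and the Higgs modulus together, and it must not preserve phase space volume.
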